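\documentclass[twoside]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Null}{\mathcal{N}}
\newcommand{\NA}{\mathcal{NA}}
\newcommand{\cc}{\mathfrak{c}}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\non}{non}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\pr}{pr}

\begin{document}
\parindent=0in
\parskip=12pt

\title{
  Relative Probability on Continuous Outcome Spaces \\
  \large{An Exact Criterion for its Agreement with Kolmogorov's Conditional Distributions}
}
\author{Claude}
\date{Autonomous unpublished manuscript}
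\maketitle

\begin{abstract}
This work asks whether conditional probability can depend on the conditioning event alone, even when that event has probability zero, and still obey the law of total probability for every random variable. We prove that Lebesgue measure admits such a relative probability function if and only if \(\add(\Null)=\cof(\Null)=\cov(\NA)\), where \(\Null\) is the ideal of null sets and \(\NA\) is the ideal of null-additive sets. When this holds, as it does under the continuum hypothesis, a single function contains Kolmogorov's conditional distributions for all random variables at once. Whether the Borel--Kolmogorov paradox can be avoided in this way is therefore independent of the usual axioms of set theory. Finally, we show that for Borel random variables and events it can always be avoided after a countably additive extension of the measure.
\end{abstract}

\tableofcontents
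\newpage

\section{Introduction}

Conditioning on events of probability zero turns out to be a question about the continuum!

There are two established ways to do it. Kolmogorov \cite{kolmogorov} conditions on a random variable \(f\). He obtains a distribution on almost every level set \(\{f=y\}\), and these distributions average back to the original one. The price is that the answer depends on \(f\), and not only on the level set. Pick a uniform point on the Earth. A great circle receives the uniform distribution when it is regarded as a circle of latitude, and a different distribution when it is regarded as a pair of meridians. This is the Borel--Kolmogorov paradox, and Kolmogorov concluded from it that one may not condition on an isolated event of probability zero.

The second way takes conditional or relative probability as the primitive notion. Every non-empty event is then a legitimate condition, and it gets one answer. H\'ajek \cite{hajek} argues for this view. Sklar \cite{sklar} develops it on finite outcome spaces, and asks how it should be extended to infinite ones and how it would relate to probability densities.

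Can we have both? The example of the Earth does not settle the matter, because Kolmogorov's answer can be changed on any one circle without harm. Each random variable allows a null set of exceptions. The question is whether the exceptions can be chosen, for all random variables simultaneously, so that the remaining answers belong to one relative probability function.

We show that this is possible exactly when three cardinal numbers attached to Lebesgue measure are equal. The axioms of ZFC neither prove nor refute that equality.\footnote{Independence statements assume, as usual, that ZFC is consistent.}

\subsection{Previous Work and Goals}

R\'enyi \cite{renyi} axiomatized primitive conditional probability, and Cs\'asz\'ar \cite{csaszar} found the condition on cycles of events that we use in section \ref{sec:conflicts}. Dubins \cite{dubins} proved that conditional probabilities given along \emph{one} partition extend to all pairs of events. Berti and Rigo \cite{berti} study when such extensions can keep countable additivity or disintegrability.

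For many partitions at once, the best known results are negative. Kadane, Schervish and Seidenfeld \cite{kss} relate the Borel--Kolmogorov paradox to failures of conglomerability, a weak form of the law of total probability. In \cite{ssk} they show, under structural assumptions, that conglomerability must fail in some partition. That partition need not come from a random variable. Easwaran \cite{easwaran} uses the sphere to argue that conditional probability should be relative to a partition.\footnote{As we recall it, Easwaran also observes that under the continuum hypothesis one can well-order the axes of the sphere and so satisfy all systems of meridians. We claim no novelty for that special case.} Other authors select one distribution on a null set by a geometric or entropic principle \cite{bungert,tresor}, without requiring it to average correctly for every random variable. We know of no earlier existence theorem, or criterion, that covers all random variables.

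This work proceeds in four steps.

First, we show that finitely many random variables can contradict one another only on a null set.

Second, we make this uniform over certain families of random variables, which may have the size of the continuum. This gives the existence half of the main result, theorem \ref{thm:main}.

Third, we prove the converse by studying the relative probabilities of single outcomes. We also find that no density function can generate those probabilities, and that fair countable lotteries are unavoidable.

Finally, we restrict attention to Borel random variables. We do not obtain an exact criterion there, but we show that the question remains independent of ZFC, and that it has a positive answer in ZFC if the measure may be extended.

\section{Preliminaries}

\subsection{Relative Probability Functions}

\begin{definition}
Let \(\mathcal F\) be an algebra of subsets of \(\Omega\), called events. A \textit{relative probability function}, or \textit{RPF}, assigns a value \(P(A,B)\in[0,\infty]\) to each pair of non-empty events, subject to the following axioms.
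\begin{enumerate}[(i)]
\item \textit{Identity}: \(P(A,A)=1\).
\item \textit{Inverse}: \(P(A,B)=P(B,A)^{-1}\).
\item \textit{Composition}: \(P(A,C)=P(A,B)P(B,C)\), unless one factor is \(0\) and the other is \(\infty\).
\item \textit{Additivity}: \(P(A\cup A',B)=P(A,B)+P(A',B)\) when \(A\) and \(A'\) are disjoint.
\end{enumerate}
For non-empty \(B\) we set \(P(\varnothing,B)=0\), \(P(B,\varnothing)=\infty\), and \(P(A|B)=P(A\cap B,B)\). We write \(x\) for \(\{x\}\).
\end{definition}

The first three axioms are those of a totally comparable RPF in \cite{sklar}. Each \(P(\cdot|B)\) is a finitely additive probability, and
\[P(A\cap E|B)=P(A|E)\,P(E|B)\qquad\text{for }\varnothing\neq E\subseteq B.\]
Thus an RPF is a full conditional probability in the sense of \cite{dubins}, written in ratio form. In particular,
\begin{equation}\label{eq:restrict}
E\subseteq B\ \text{ and }\ P(E|B)=1\quad\Longrightarrow\quad P(\cdot|E)=P(\cdot|B).
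\end{equation}

\subsection{Disintegrations and Cells}

Let \(\mu\) be a non-atomic Borel probability measure on a Polish space \(\Omega\). Any two such spaces are related by a measure-preserving Borel isomorphism. Unless another space is named, we therefore take \(\Omega=\{0,1\}^{\mathbb N}\) with the fair coin measure. This is a group under coordinatewise addition modulo 2.

The word \textit{measurable} refers to the completion of \(\mu\), and a \textit{random variable} is a measurable real function. Let \(M\) be the compact metrizable space of Borel probability measures on \(\Omega\). For clopen \(U\), the map \(m\mapsto m(U)\) is continuous. The standard facts about Borel sets and measures that we use can be found in \cite{kechris}.

\begin{definition}
A \textit{disintegration} is a Borel map \(e\) from a conull Borel set \(\dom e\subseteq\Omega\) to \(M\), whose law \(\Lambda\) satisfies
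\begin{equation}\label{eq:disint}
\mu\big(A\cap e^{-1}(E)\big)=\int_E m(A)\,d\Lambda(m)
\end{equation}
for all Borel \(A\subseteq\Omega\) and \(E\subseteq M\).
\end{definition}

\begin{definition}
A \textit{cell} is a pair \((B,m)\), where \(B\) is Borel, \(m\in M\), and \(m(B)=1\). It is a \textit{cell of \(e\)} if \(B=e^{-1}(m)\).
\end{definition}

Define a measure \(\pi_\Lambda\) on \(\Omega\times M\) by \(\pi_\Lambda(A\times E)=\int_E m(A)\,d\Lambda(m)\). Equation \ref{eq:disint} says that \(\pi_\Lambda\) is the law of \((x,e(x))\). It is therefore carried by the graph of \(e\), and so \((e^{-1}(m),m)\) is a cell for \(\Lambda\)-almost every \(m\). The restriction of a disintegration to a conull Borel set is again a disintegration.

Let \(f\) be a Borel random variable with regular conditional distributions \(\mu_y\). Set \(e_f(x)=\mu_{f(x)}\) at those \(x\) for which \(\mu_{f(x)}\) is carried by \(\{f=f(x)\}\). This is \textit{Kolmogorov's disintegration}. Its non-empty fibers are level sets of \(f\), and each of them gives a cell. For a general random variable \(f\), we let \(e_f=e_g\) for a Borel \(g\) that equals \(f\) almost everywhere. This determines \(e_f\) up to a null set.

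\subsection{Counting Null Sets}

\begin{definition}
A set \(T\subseteq\Omega\) is \textit{null-additive} if \(N+T\) is null for every null set \(N\).
\end{definition}

Write \(\cc\) for the size of the continuum. We use the following cardinals \cite{bj,cmr}.
\begin{itemize}
\item \(\add(\Null)\) is the least number of null sets whose union is not null.
\item \(\cof(\Null)\) is the least size of a \textit{cofinal} family of null sets, meaning that every null set is contained in a member.
\item \(\non(\Null)\) is the least size of a set that is not null.
\item \(\cov(\Null)\) and \(\cov(\NA)\) are the least numbers of null sets and of null-additive sets that cover \(\Omega\).
\end{itemize}
All are uncountable and at most \(\cc\), and none is smaller than \(\add(\Null)\). We need two published results about them. The first follows from the inequality \(\mathfrak d\le\cof(\Null)\) in Cicho\'n's diagram \cite{bj}, since \(\mathbb N^{\mathbb N}\) is a union of \(\mathfrak d\) compact sets and maps continuously onto every non-empty Polish space.

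\begin{theorem}\label{thm:cichon}
Every Polish space is a union of at most \(\cof(\Null)\) compact sets.
\end{theorem}

\begin{theorem}[Shelah {\cite[Theorem 13]{shelah}}; see {\cite[Theorem 1.10]{cmr}}]\label{thm:shelah}
Let \(T\) be null-additive, and let \(I_1,I_2,\dots\) partition \(\mathbb N\) into finite intervals. There are sets \(H_j\subseteq\{0,1\}^{I_j}\) with \(|H_j|\le j\) such that every \(t\in T\) satisfies \(t|_{I_j}\in H_j\) for all large \(j\).
\end{theorem}

\section{The Law of Total Probability}

\subsection{Disintegrable Functions}

\begin{definition}
An RPF obeys the \textit{law of total probability} for a random variable \(f\) if, for every event \(A\), the integrand below is measurable and
\begin{equation}\label{eq:total}
\mu(A)=\int P\big(A\,|\,f=f(x)\big)\,d\mu(x).
\end{equation}
An RPF on the measurable sets is \textit{disintegrable} if it obeys this law for every random variable.
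\end{definition}

A constant \(f\) gives \(P(A|\Omega)=\mu(A)\). In general, the law forces Kolmogorov's answers.

\begin{lemma}\label{lem:version}
Let \(P\) obey the law of total probability for \(f\). Suppose that the events are the measurable sets, or that they are the Borel sets and \(f\) is Borel. Then for each Borel \(A\), we have \(P(A|f=f(x))=e_f(x)(A)\) for almost every \(x\).
\end{lemma}

\begin{proof}
Let \(p\) be the left side, and let \(q\) be a Borel function of \(f\) that equals the right side almost everywhere. Suppose that \(\{p>q\}\) has positive measure. By Lusin's theorem it contains a compact set \(K\) of positive measure on which \(f\) is continuous. The event \(E=f^{-1}(f(K))\) still lies in \(\{p>q\}\), because both functions are constant on level sets. Equation \ref{eq:total} for \(A\cap E\) gives \(\int_E p\,d\mu=\mu(A\cap E)=\int_E q\,d\mu\), a contradiction. The set \(\{p<q\}\) is null for the same reason.
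\end{proof}

\begin{example}\label{ex:density}
Let \(\mu\) have a positive density \(p\) on an interval, and let \(\tau\) be a diffeomorphism between two disjoint subintervals. There is a random variable that has the pairs \(\{x,\tau(x)\}\) as level sets. By lemma \ref{lem:version}, a disintegrable RPF satisfies
\[P(\tau(x),x)=\frac{p(\tau(x))}{p(x)}\,|\tau'(x)|\qquad\text{for almost every }x.\]
Translations ask for the ratio of densities, while maps of slope 2 ask for twice that ratio. One function of two outcomes has to meet all of these demands.
\end{example}

\subsection{The Criterion}

\begin{theorem}\label{thm:main}
Let \(\mu\) be a non-atomic Borel probability measure on a Polish space \(\Omega\). The following are equivalent.
\begin{enumerate}[(i)]
\item There is a disintegrable RPF.
\item There is an RPF on all subsets of \(\Omega\) such that, for every random variable \(f\) and almost every \(x\),
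\[P\big(A\,|\,f=f(x)\big)=e_f(x)(A)\qquad\text{for all Borel sets }A.\]
\item \(\add(\Null)=\cof(\Null)=\cov(\NA)\).
\end{enumerate}
\end{theorem}

Statement (ii) gives equation \ref{eq:total} for Borel events. Any measurable event lies between two Borel events of the same measure, so (ii) implies (i). Sections \ref{sec:conflicts} to \ref{sec:build} show that (iii) implies (ii), and section \ref{sec:outcomes} shows that (i) implies (iii).

\begin{example}
The continuum hypothesis and Martin's axiom each give \(\add(\Null)=\cc\), and hence (iii). In the Cohen and random models, \(\add(\Null)<\cof(\Null)\) and (iii) fails \cite{bj}.
\end{example}

\begin{example}
The third cardinal cannot be dropped. In the Sacks model, \(\add(\Null)=\cof(\Null)=\aleph_1\) but \(\cov(\NA)=\aleph_2\) \cite{cmr}.
\end{example}

\begin{example}
Condition (iii) is weaker than \(\add(\Null)=\cc\). Start with \(\cc>\aleph_1\), and iterate amoeba forcing with finite support for \(\omega_1\) steps. Each step makes the union of all previously coded Borel null sets null \cite{bj}, and each real appears at a countable stage. So \(\cof(\Null)=\aleph_1\) in the final model. A null set and its translates by the reals of one intermediate model are covered by null sets coded at a single countable stage, so those reals form a null-additive set. Therefore \(\cov(\NA)=\aleph_1<\cc\) as well.
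\end{example}

\section{Conflicts Between Cells}\label{sec:conflicts}

\subsection{From Cells to Events}

We want to know when a family of cells belongs to a single RPF. The obstruction is a cycle along which the ratios fail to compose.

\begin{definition}
A \textit{conflict} is a sequence of cells \((B_1,m_1),\dots,(B_k,m_k)\) for which there are Borel sets \(A_i\) with
\begin{equation}\label{eq:conflict}
\prod_{i=1}^k m_i(A_i\cap B_{i+1})>\prod_{i=1}^k m_{i+1}(A_i).
\end{equation}
Indices are read modulo \(k\), and cells may be repeated.
\end{definition}

Note that in a conflict \(m_i(B_{i+1})>0\) for every \(i\). The next lemma is a form of Cs\'asz\'ar's criterion \cite{csaszar}. We prove it using the closure of RPFs under limits, which is the property stressed in \cite{sklar}.

\begin{lemma}\label{lem:extension}
Let \(\mathcal C\) be a family of cells that contains no conflict. There is an RPF on all subsets of \(\Omega\) with \(P(A|B)=m(A)\) for every \((B,m)\in\mathcal C\) and every Borel \(A\).
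\end{lemma}

\begin{proof}
Take finitely many cells \((B_i,m_i)\) from \(\mathcal C\), and a finite algebra \(\mathcal A\) of subsets of \(\Omega\) that contains each \(B_i\). By an atom we mean an atom of the algebra of Borel members of \(\mathcal A\).

A \textit{link} from \(i\) to \(j\) is an atom \(a\subseteq B_j\) with \(m_i(a)>0\). Such an atom also lies in \(B_i\). Consider a closed walk of links, with \(a_r\) going from \(i_r\) to \(i_{r+1}\). Since there is no conflict,
\[0<\prod_r m_{i_r}(a_r)\le\prod_r m_{i_{r+1}}(a_r).\]
So each \(a_r\) is also a link in the opposite direction, and the reversed walk shows that the two products are equal.

Split the indices into the strongly connected components of the graph of links. Inside a component, the ratios \(m_i(a)/m_j(a)\) along links are positive and finite, and they multiply to 1 around closed walks. We can therefore choose \(c_i>0\) with \(c_im_i(a)=c_jm_j(a)\) for every link inside a component. Also choose integers \(h(i)\), constant on components, with \(h(i)>h(j)\) whenever there is a link from \(i\) to \(j\) between different components. For \(H>\max_i h(i)\) and \(\delta>0\), give each atom the weight
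\[p_\delta(a)=\delta^H+\max_i\,c_i\,\delta^{h(i)}\,m_i(a).\]
If \(a\subseteq B_j\), every non-zero term in the maximum comes from a link into \(j\). Hence \(\delta^{-h(j)}p_\delta(a)\to c_jm_j(a)\) as \(\delta\to0\), and
\[\frac{p_\delta(A\cap B_j)}{p_\delta(B_j)}\longrightarrow m_j(A)\qquad\text{for every Borel }A\in\mathcal A.\]
Divide the weight of each atom evenly among the minimal non-empty members of \(\mathcal A\) inside it. For any \(\epsilon>0\), we now have a strictly positive additive weight \(p\) on \(\mathcal A\) that meets these finitely many requirements to within \(\epsilon\).

The choices of cells, \(\mathcal A\) and \(\epsilon\) form a directed set. Take an ultrafilter that contains its tails, and let \(P(A,B)\) be the limit of \(p(A)/p(B)\) in \([0,\infty]\). The axioms pass to the limit, because addition and inversion are continuous on \([0,\infty]\), and multiplication is continuous except at \((0,\infty)\) and \((\infty,0)\).
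\end{proof}

\subsection{Finitely Many Disintegrations}

Conflicts do occur, as the two distributions on a great circle show. For a fixed list of disintegrations, they are confined to a null set.

\begin{lemma}\label{lem:finite}
Let \(e_1,\dots,e_k\) be disintegrations with laws \(\Lambda_i\), and let \(U_1,\dots,U_k\) be clopen. Define functions on \(M^k\) by
\[a_i=m_i\big(U_i\cap e_{i+1}^{-1}(m_{i+1})\big),\qquad b_i=m_{i+1}(U_i),\]
and let \(R=\{\prod_i a_i>\prod_i b_i\}\). Then the projection \(\pr_1R\) is \(\Lambda_1\)-null.
\end{lemma}

\begin{proof}
The set \(R\) is Borel, and on it every \(a_i\) is positive. A measure \(m_i\) gives positive mass to only countably many fibers of \(e_{i+1}\). Going around the cycle, we see that every coordinate projection is countable-to-one on \(R\). By the Lusin--Novikov theorem, \(R\) is a countable union of Borel sets on which all the projections are injective. Fix one such set \(S\). Injective Borel images of Borel sets are Borel, so \(\lambda_i(E)=\Lambda_i(\pr_iE)\) defines a finite measure on \(S\).

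For a Borel set \(E\subseteq S\), let \(V\) be the Borel set of all \(x\in U_i\) such that \((e_i(x),e_{i+1}(x))=(m_i,m_{i+1})\) for some tuple in \(E\). We calculate \(\mu(V)\) twice, first with \(e_i\) and then with \(e_{i+1}\). Almost every measure in a disintegration is carried by its own fiber, so
\[\int_E a_i\,d\lambda_i=\mu(V)=\int_E m_{i+1}\big(U_i\cap e_i^{-1}(m_i)\big)\,d\lambda_{i+1}\le\int_E b_i\,d\lambda_{i+1}.\]
Thus \(a_i\lambda_i\le b_i\lambda_{i+1}\) as measures on \(S\). Applying these inequalities in turn gives
\[a_1a_2\cdots a_k\,\lambda_1\le b_1a_2\cdots a_k\,\lambda_2\le\dots\le b_1b_2\cdots b_k\,\lambda_1.\]
Since \(\prod a_i>\prod b_i\) everywhere on \(S\), we must have \(\lambda_1(S)=0\).
\end{proof}

\begin{lemma}\label{lem:countable}
Given countably many disintegrations, there is a null set that contains every \(B_i\) in every conflict among their cells.
\end{lemma}

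\begin{proof}
Inequality \ref{eq:conflict} is strict, so approximation in the measure \(m_i+m_{i+1}\) lets us take each \(A_i\) to be clopen. Then \(B_1\subseteq e_1^{-1}(\pr_1R)\) for one of countably many sets \(R\) from lemma \ref{lem:finite}. The other cells are covered by rotating the cycle.
\end{proof}

\section{Topology and Small Families of Disintegrations}

There are continuum many disintegrations, and condition (iii) may allow us to take only countable unions of null sets. We therefore need to handle large families with a single null set. The method is to describe the exceptional sets by closed conditions on a parameter.

\subsection{Codes}

\begin{definition}
A \textit{code} \(w\) consists of a Borel probability measure \(\Lambda\) on \(M\) and compact sets \(G_1,G_2,\ldots\subseteq\Omega\times M\) such that:
\begin{enumerate}[(a)]
\item \(\int m\,d\Lambda(m)=\mu\).
\item \(G_n\subseteq G_{n+1}\) and \(\pi_\Lambda(G_n)\ge1-2^{-n}\) for all \(n\).
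\item Each \(G_n\) is the graph of a partial function from \(\Omega\) to \(M\).
\end{enumerate}
We write \(e_w\) for the function whose graph is \(\bigcup_nG_n\), and \(B^n_w(m)=\{x:(x,m)\in G_n\}\).
\end{definition}

The measure \(\pi_\Lambda\) has first marginal \(\mu\) and is carried by the graph of \(e_w\). So \(e_w\) is a disintegration with law \(\Lambda\), and we call its cells the cells of \(w\). Conversely, Lusin's theorem shows that every disintegration has a restriction of the form \(e_w\).

Let \(W\) be the set of codes, with the weak topology on \(\Lambda\) and the Hausdorff metric on each \(G_n\).

\begin{lemma}\label{lem:polish}
The space \(W\) is Polish. For clopen \(U\), the function \((w,m,m')\mapsto m(U\cap B^n_w(m'))\) is upper semicontinuous.
\end{lemma}

\begin{proof}
The codes lie in a compact metrizable product. The map \(\Lambda\mapsto\pi_\Lambda\) is continuous, as one sees by integrating \(1_U(x)\varphi(m)\) with \(U\) clopen and \(\varphi\) continuous. The mass \(\pi(G)\) is upper semicontinuous in the pair \((\pi,G)\). So (a) and (b) are closed conditions. Condition (c) fails exactly when, for some \(n\) and \(r\), the set \(G_n\) contains points \((x,m)\) and \((x,m')\) with \(m,m'\) at distance at least \(1/r\). This is a countable union of closed conditions. Hence \(W\) is a \(G_\delta\) set, and it is Polish.

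For the second claim, let \(V\) be any clopen set containing \(U\cap B^n_w(m')\). By compactness, this inclusion persists for nearby \(w\) and \(m'\). The bound \(m(V)\) is continuous in \(m\), and its infimum over such \(V\) is \(m(U\cap B^n_w(m'))\).
\end{proof}

\subsection{Small Families}

\begin{definition}
A set of codes is \textit{small} if it has the form \(\varphi(T)\), where \(\varphi:\Omega\to W\) is continuous and \(T\) is null-additive.
\end{definition}

\begin{lemma}\label{lem:cover}
\(W\) is a union of at most \(\max(\cof(\Null),\cov(\NA))\) small sets.
\end{lemma}

\begin{proof}
Apply theorem \ref{thm:cichon}. Each non-empty compact subset of \(W\) is a continuous image of \(\Omega\), and so it is a union of \(\cov(\NA)\) small sets.
\end{proof}

The next lemma is a variant of the Borel--Cantelli argument that is customarily paired with theorem \ref{thm:shelah}.

\begin{lemma}\label{lem:union}
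Let \(T_1,\dots,T_k\) be null-additive. For \(j\ge1\), let \(F_j\subseteq\Omega^k\times\Omega\) be a closed set whose sections satisfy \(\mu(F_j(t))\le2^{-j^3}\) for all \(t\in\Omega^k\). Then the following set is null:
\[\bigcup_{t\in T_1\times\dots\times T_k}\ \limsup_jF_j(t).\]
\end{lemma}

\begin{proof}
Each \(F_j(t)\) lies in an open set of measure less than \(2^{1-j^3}\), which also contains \(F_j(t')\) for all \(t'\) near \(t\). By compactness we can choose \(0=\ell_0<\ell_1<\cdots\) with the following property. Call a subset of \(\Omega^k\) a \(j\)-box if it is obtained by fixing the first \(\ell_j\) digits of each coordinate. Then the union of \(F_j(t)\) over any \(j\)-box has measure at most \(2^{1-j^3}\).

Apply theorem \ref{thm:shelah} to each \(T_i\) with \(I_j=[\ell_{j-1},\ell_j)\), obtaining sets \(H_{i,j}\). Let \(S_p\) consist of the tuples with \(t_i|_{I_j}\in H_{i,j}\) for all \(i\) and all \(j>p\). The countably many sets \(S_p\) cover \(T_1\times\dots\times T_k\). For \(j>p\), the set \(S_p\) meets at most \(2^{k\ell_p}(j!)^k\) of the \(j\)-boxes. So \(\bigcup_{t\in S_p}F_j(t)\) has outer measure at most \(2^{k\ell_p}(j!)^k\,2^{1-j^3}\). This is summable in \(j\), and the Borel--Cantelli lemma finishes the proof.
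\end{proof}

\begin{lemma}\label{lem:uniformconflict}
Let \(V_1,\dots,V_k\) be small. There is a null set that contains \(B_1\) for every conflict in which each \((B_i,m_i)\) is a cell of a code in \(V_i\).
\end{lemma}

\begin{proof}
Write \(V_i=\varphi_i(T_i)\). Fix \(n\) and clopen sets \(U_1,\dots,U_k\). For \(t\in\Omega^k\), put \(w_i=\varphi_i(t_i)\). Let \(F\) be the set of pairs \((t,x)\) for which there are \(m_1,\dots,m_k\in M\) with
\[x\in B^n_{w_1}(m_1)\qquad\text{and}\qquad\prod_im_i\big(U_i\cap B^n_{w_{i+1}}(m_{i+1})\big)\ge\frac1n+\prod_im_{i+1}(U_i).\]
These are closed conditions by lemma \ref{lem:polish}, and \(M^k\) is compact, so \(F\) is closed. Every section \(F(t)\) is null by lemma \ref{lem:finite}. Lemma \ref{lem:union}, with \(F_j=F\) for all \(j\), shows that the union of the sections over \(T_1\times\dots\times T_k\) is null.

Now take the union over the countably many choices of \(n\) and \(U_i\). Every conflict is witnessed by clopen sets, and the sets \(B^n_{w_i}(m_i)\) increase to \(B_i\). Thus any \(x\in B_1\) satisfies the displayed conditions once \(n\) is large.
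\end{proof}

\begin{lemma}\label{lem:saturate}
Let \(V\) be small and let \(N\) be a Borel null set. There is a null set that contains \(B\) whenever \((B,m)\) is a cell of a code in \(V\) and \(m(N)>0\).
\end{lemma}

\begin{proof}
Choose a sequence of clopen sets of finite total measure that covers each point of \(N\) infinitely often. Discard an initial segment and group the rest into finite blocks. This gives clopen sets \(C_j\) with \(\mu(C_j)\le2^{-j-j^3}\) and \(N\subseteq\limsup_jC_j\).

Write \(V=\varphi(T)\), and consider the closed sets
\[F_j=\big\{(t,x):x\in B^j_{\varphi(t)}(m)\text{ for some }m\text{ with }m(C_j)\ge2^{-j}\big\}.\]
Markov's inequality gives \(\mu(F_j(t))\le2^j\mu(C_j)\le2^{-j^3}\). If \((B,m)\) is a cell of \(\varphi(t)\) with \(m(N)>0\), then \(\sum_jm(C_j)=\infty\), so \(m(C_j)\ge2^{-j}\) infinitely often. Hence \(B\subseteq\limsup_jF_j(t)\), and lemma \ref{lem:union} applies.
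\end{proof}

\section{Constructing the Relative Probability Function}\label{sec:build}

We now exhaust the null sets with an increasing chain. Each random variable is admitted at some stage of the chain, and it gives up those cells whose measures charge the null set reached at that stage.

\begin{proof}[Proof that (iii) implies (ii) in theorem \ref{thm:main}]
Let \(\kappa\) be the common value of the three cardinals. Choose a cofinal family of null sets \(N_\beta\) for \(\beta<\kappa\). By lemma \ref{lem:cover}, write \(W=\bigcup_{\alpha<\kappa}V_\alpha\) with each \(V_\alpha\) small, and put \(W_\beta=\bigcup_{\alpha\le\beta}V_\alpha\).

\textit{The chain.} We construct increasing Borel null sets \(L_\beta\), for \(\beta<\kappa\), with three properties.
\begin{enumerate}[(a)]
\item \(N_\beta\subseteq L_\beta\).
\item In any conflict among cells of codes in \(W_\beta\), every \(B_i\) lies in \(L_\beta\).
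\item If \((B,m)\) is a cell of a code in \(W_\beta\) and \(m(L_\beta)>0\), then \(B\subseteq L_\beta\).
\end{enumerate}
At stage \(\beta\), collect \(N_\beta\), the earlier sets \(L_\alpha\), and the null sets given by lemma \ref{lem:uniformconflict} for all finite sequences from \(\{V_\alpha:\alpha\le\beta\}\). These are fewer than \(\add(\Null)\) null sets, so they lie in a Borel null set \(L^0\). Given \(L^n\), apply lemma \ref{lem:saturate} to it and to each \(V_\alpha\) with \(\alpha\le\beta\). Let \(L^{n+1}\) be a Borel null set that contains \(L^n\) and the resulting sets. Then \(L_\beta=\bigcup_nL^n\) has all three properties. We also put \(L_\kappa=\Omega\).

\textit{The cells.} Define
\[\mathcal C=\big\{(B\cup L_\gamma,m):\ \gamma<\kappa,\ (B,m)\text{ is a cell of a code in }W_\gamma,\ m(L_\gamma)=0\big\}.\]
Let the rank \(\rho(m)\) be the least \(\beta\le\kappa\) with \(m(L_\beta)>0\). For a member of \(\mathcal C\) we have \(\rho(m)>\gamma\), and property (c) gives \(B\cup L_\gamma\subseteq L_{\rho(m)}\).

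Suppose that members \((B_i\cup L_{\gamma_i},m_i)\) of \(\mathcal C\) form a conflict. Each \(m_i\) gives positive mass to the next set, and hence to \(L_{\rho(m_{i+1})}\). So \(\rho(m_i)\le\rho(m_{i+1})\) all the way around the cycle, and the ranks are equal. Their common value exceeds \(\gamma=\max_i\gamma_i\), which means that \(m_i(L_\gamma)=0\) for every \(i\). We can therefore omit the sets \(L_{\gamma_i}\) without changing inequality \ref{eq:conflict}. This leaves a conflict among the cells \((B_i,m_i)\), whose codes lie in \(W_\gamma\). Property (b) gives \(B_1\subseteq L_\gamma\), which contradicts \(m_1(B_1)=1\).

So \(\mathcal C\) contains no conflict. Let \(P\) be the RPF that lemma \ref{lem:extension} provides.

\textit{The random variables.} Let \(f\) be a random variable, and let \(g\) be a Borel function that equals \(f\) on a conull Borel set \(X\). Choose a code \(w\) such that \(e_w\) is a restriction of \(e_g\) to a subset of \(X\). Choose \(\gamma\) so large that \(w\in W_\gamma\) and \(\Omega\setminus\dom e_w\subseteq L_\gamma\).

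For almost every \(x\), the measure \(m=e_w(x)\) and its fiber \(B=e_w^{-1}(m)\) form a cell with \(m(L_\gamma)=0\). Then \(P(A|B\cup L_\gamma)=m(A)\) for all Borel \(A\). The level set \(\{f=f(x)\}\) meets \(\dom e_w\) exactly in \(B\), so
\[B\subseteq\{f=f(x)\}\subseteq B\cup L_\gamma.\]
Since \(m(B)=1\), statement \ref{eq:restrict} gives \(P(A|f=f(x))=m(A)\) for all Borel \(A\).
\end{proof}

\begin{example}
We can also prescribe the answer on any one null set. Let \((N,\sigma)\) be a cell with \(\mu(N)=0\), choose \(N_0\supseteq N\), and add this cell to \(\mathcal C\). All the other measures in \(\mathcal C\) vanish on \(N\), so no conflict is created. On the Earth, for instance, \(P\) can be made uniform on the equator. The eastern hemisphere then has conditional probability one half, as in \cite{hajek,sklar}.
\end{example}

\section{From Events Back to Outcomes}\label{sec:outcomes}

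Throughout this section, \(P\) is a disintegrable RPF. The converse needs only the values of \(P\) on pairs of outcomes.

\subsection{The Order of Possibility}

\begin{definition}
Write \(x\preceq y\) if \(P(x,y)<\infty\). A set \(I\) is a \textit{lower set} if \(x\preceq y\) and \(y\in I\) imply \(x\in I\).
\end{definition}

In the language of \cite{sklar}, \(x\preceq y\) says that \(y\) is possible with respect to \(x\). The axioms make this a total preorder, so the lower sets form a chain under inclusion. Below we treat maps from \(\Omega\) to \(\Omega\) as random variables, by composing with a Borel injection into \(\mathbb R\).

\begin{lemma}\label{lem:translate}
For each \(t\in\Omega\), we have \(P(x,x+t)=1\) for almost every \(x\).
\end{lemma}

\begin{proof}
We may assume that \(t_i=1\) for some \(i\). Let \(A=\{x:x_i=0\}\), and let \(f(x)\) be the member of \(\{x,x+t\}\) that lies in \(A\). Translation preserves \(\mu\), so \(e_f(x)\) gives mass \(\frac12\) to each of the two points. By lemma \ref{lem:version}, \(P(A|\{x,x+t\})=\frac12\) for almost every \(x\).
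\end{proof}

The next proof builds a partition by grouping an outcome with outcomes that are above it in the order. A device of this kind is used in \cite{ssk}. Here we move only a null set of outcomes, so that the partition comes from a random variable.

\begin{lemma}\label{lem:lower}
For every null set \(N\), there is a null lower set \(I\) with \(|N\setminus I|<\cc\).
\end{lemma}

\begin{proof}
List the Borel null sets as \(N_\alpha\) for \(\alpha<\cc\). We try to choose recursively a point \(z_\alpha\in N\), different from all earlier \(z_\beta\), together with a point \(y_\alpha\notin N\cup N_\alpha\) such that \(y_\alpha\preceq z_\alpha\).

Suppose that this succeeds for all \(\alpha<\cc\), and let \(Z=\{z_\alpha:\alpha<\cc\}\). Let \(f\) send each \(z_\alpha\) to \(y_\alpha\) and fix every other point. It is measurable because \(Z\) is null. The level set \(E\) through \(y_\alpha\) consists of \(y_\alpha\) and some points of \(Z\), including \(z_\alpha\). If \(P(Z|E)=0\), then
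\[P(z_\alpha,y_\alpha)=P(z_\alpha,E)\,P(E,y_\alpha)=0\cdot1=0,\]
which contradicts \(y_\alpha\preceq z_\alpha\). So \(P(Z|f=f(y))\) is positive at every \(y_\alpha\). These points do not lie in any null set, and equation \ref{eq:total} gives \(\mu(Z)>0\). This is a contradiction.

The recursion must therefore stop at some \(\alpha<\cc\). Put
\[I=\{z:P(z,y)=0\text{ for every }y\notin N\cup N_\alpha\}.\]
This set contains every point of \(N\) other than the earlier \(z_\beta\). It is a lower set by composition, and it lies in \(N\cup N_\alpha\) by the identity axiom.
\end{proof}

\subsection{Recovering the Cardinals}

\begin{proof}[Proof that (i) implies (iii) in theorem \ref{thm:main}]
The space \(\Omega\times\Omega\) is isomorphic to \(\Omega\) as a group with a measure, so we may take \(P\) to live on \(\Omega\times\Omega\). For a null set \(I\) in the product, let \(I_x=\{u:(x,u)\in I\}\) and
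\[I^\flat=\{x:I_x\text{ is not null}\}.\]
This set is null by Fubini's theorem. We will use the fact that a conull set with fewer than \(\cc\) points removed is not null. This holds because every conull set has \(\cc\) points.

Let \(N\subseteq\Omega\) be null. Lemma \ref{lem:lower} gives a null lower set \(I\) that contains all but fewer than \(\cc\) points of \(N\times\Omega\). Then \(N\subseteq I^\flat\). So the sets \(I^\flat\), as \(I\) ranges over the null lower sets, form a cofinal chain of null sets. Take a well-ordered cofinal subchain of regular length \(\kappa\). Then \(\cof(\Null)\le\kappa\), and any family of fewer than \(\kappa\) null sets lies in one member. Therefore \(\add(\Null)=\cof(\Null)=\kappa\).

Next, let \(K_\alpha\) for \(\alpha<\kappa\) be a cofinal family of null subsets of \(\Omega\times\Omega\), and put
\[T_\alpha=\big\{t\in\Omega:P\big((x,u),(x+t,u)\big)=1\text{ for all }(x,u)\notin K_\alpha\big\}.\]
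These sets cover \(\Omega\) by lemma \ref{lem:translate}. We claim that each one is null-additive.

Take \(N\) and \(I\) as above. Let \(x\in N\) and \(t\in T_\alpha\), and suppose that \(x+t\notin K_\alpha^\flat\). For almost every \(u\) we have \((x+t,u)\notin K_\alpha\), and then \((x+t,u)\preceq(x,u)\) because \(t+t=0\). For all but fewer than \(\cc\) values of \(u\), we also have \((x,u)\in I\). Since \(I\) is a lower set, \(I_{x+t}\) is not null. We have shown that
\[N+T_\alpha\subseteq I^\flat\cup K_\alpha^\flat,\]
which proves the claim. Hence \(\cov(\NA)\le\kappa=\add(\Null)\le\cov(\NA)\).
\end{proof}

This completes the proof of theorem \ref{thm:main}.

\subsection{Densities and Lotteries}

Sklar \cite{sklar} asks whether relative probability can be built up from a density, and whether it should accommodate fair countable lotteries. For disintegrable RPFs, the two lemmas above answer both questions.

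\begin{proposition}
Let \(P\) be disintegrable.
\begin{enumerate}[(i)]
\item There is no conull set \(X\) with a function \(p:X\to(0,\infty)\) such that \(P(x,y)=p(x)/p(y)\) on \(X\).
\item Almost every outcome belongs to a countably infinite event \(B\) whose outcomes are all equally likely. In particular, \(P(\cdot|B)\) is not countably additive.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take a null set \(N\subseteq X\) of size \(\cc\), and let \(I\) be given by lemma \ref{lem:lower}. Any \(x\in N\cap I\) and \(y\in X\setminus I\) satisfy \(P(x,y)=0\).

For (ii), let \(D\) be the countable group of sequences with finitely many ones. By lemma \ref{lem:translate}, the event \(B=x+D\) works for almost every \(x\). Each of its points must have conditional probability zero.
\end{proof}

\section{Borel Random Variables}

Lemma \ref{lem:lower} uses random variables that behave wildly on a null set. It is natural to ask what remains when all random variables and events are Borel.

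\subsection{Example: The Great Circles}

The independence from ZFC is already present on the Earth. For each axis \(\pm a\) of the unit sphere, let \(f_a\) be the longitude modulo \(\pi\), with a separate value at the two poles. Its other level sets are the great circles through \(a\), with the poles removed. Kolmogorov's distribution \(\sigma_{C,a}\) on such a circle \(C\) has density \(\frac14|\sin\theta|\), where \(\theta\) is the angle from \(a\).

\begin{theorem}\label{thm:sphere}
Suppose that \(\non(\Null)<\cov(\Null)\), as in the random model. Then no RPF on the Borel subsets of the sphere obeys the law of total probability, with respect to the uniform measure, for every \(f_a\).
\end{theorem}

\begin{proof}
Suppose that \(P\) does. Fix a countable base \(\mathcal U\) of open sets that is closed under finite unions. Call a circle \(C\) through \(a\) \textit{good for \(a\)} if \(P(U|C\setminus\{\pm a\})=\sigma_{C,a}(U)\) for every \(U\in\mathcal U\). By lemma \ref{lem:version}, almost every circle through \(a\) is good for \(a\).

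On a good circle every point has conditional probability zero, because it lies in members of \(\mathcal U\) of arbitrarily small measure. If \(C\) is good for both \(a\) and \(b\), we can apply statement \ref{eq:restrict} to \(C\setminus\{\pm a,\pm b\}\). It shows that \(\sigma_{C,a}\) and \(\sigma_{C,b}\) agree on \(\mathcal U\), so they are equal and \(a=\pm b\).

Let \(C_{s,t}\) be the circle in the plane \(v_3=sv_1+tv_2\). It passes through the distinct axes \(a_s\) and \(b_t\) in the directions \((1,0,s)\) and \((0,1,t)\). For each \(s\), it is good for \(a_s\) for almost every \(t\). For each \(t\), it is good for \(b_t\) for almost every \(s\). It is never good for both.

Take a non-null set \(S\subseteq\mathbb R\) with \(|S|<\cov(\Null)\). There is a \(t\) such that \(C_{s,t}\) is good for \(a_s\) for every \(s\in S\). Then \(C_{s,t}\) fails to be good for \(b_t\) on a non-null set of \(s\), a contradiction.
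\end{proof}

The last paragraph is the familiar argument behind Freiling's axioms of symmetry \cite{freiling}. Under condition (iii), on the other hand, theorem \ref{thm:main} supplies such an RPF.

\subsection{Extending the Measure}

The obstruction in theorem \ref{thm:sphere} disappears if the integral may be taken with respect to an extension of \(\mu\). The following result uses no assumption beyond ZFC.

\begin{theorem}\label{thm:zfc}
There are a countably additive extension \(\nu\) of \(\mu\) and an RPF on all subsets of \(\Omega\) such that, for every Borel random variable \(f\) and \(\nu\)-almost every \(x\),
\[P\big(A\,|\,f=f(x)\big)=e_f(x)(A)\qquad\text{for all Borel sets }A.\]
In particular, \(P(A|\Omega)=\mu(A)=\int P(A|f=f(x))\,d\nu(x)\) for all Borel \(A\) and \(f\).
\end{theorem}

The proof is a recursion in the style of Bernstein sets. We use Mycielski's theorem \cite{mycielski}: given a null subset \(R\) of the square of a non-atomic standard probability space, there is a set of \(\cc\) points such that no pair of distinct points from it lies in \(R\).

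\begin{proof}
For a countable set \(C\) of Borel random variables, call the cells of \(e_f\) with \(f\in C\) the \(C\)-cells. By lemma \ref{lem:countable}, there is a conull Borel set \(Z_C\subseteq\bigcap_{f\in C}\dom e_f\) that avoids every cell in every conflict among \(C\)-cells.

List as \((C_\xi,K_\xi)\), for \(\xi<\cc\), all pairs consisting of such a set \(C\) and a Borel set of positive measure. We recursively choose \(x_\xi\in K_\xi\cap Z_{C_\xi}\), and we \textit{select} the countably many \(C_\xi\)-cells that contain \(x_\xi\). We require that if a cell \((B,m)\) selected at stage \(\xi\) has \(\mu(B)=0\), then \(m'(B)=0\) for every measure \(m'\) selected earlier.

To see that this is possible, consider the pairs of points that share a \(\mu\)-null \(C_\xi\)-cell. They form a null set by Fubini's theorem. Mycielski's theorem gives \(\cc\) points of \(K_\xi\cap Z_{C_\xi}\), no two of which share such a cell. Each earlier measure charges only countably many \(C_\xi\)-cells, and there are fewer than \(\cc\) earlier measures. So fewer than \(\cc\) of these points are excluded.

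Suppose that some selected cells form a conflict. If \(\mu(B_i)>0\), then equation \ref{eq:disint} gives \(m_i=\mu(\cdot|B_i)\), and so \(\mu(B_{i+1})>0\) too. In that case all the measures are ordinary conditional probabilities, and
\[\prod_im_i(A_i\cap B_{i+1})=\frac{\prod_i\mu(A_i\cap B_i\cap B_{i+1})}{\prod_i\mu(B_i)}\le\prod_im_{i+1}(A_i),\]
so there is no conflict. Hence every \(B_i\) is null. Let \(\xi_i\) be a stage at which the \(i\)th cell was selected. Since \(m_i(B_{i+1})>0\), our requirement forces \(\xi_{i+1}\le\xi_i\). The stages are then all equal to one \(\xi\), which contradicts \(x_\xi\in Z_{C_\xi}\).

Apply lemma \ref{lem:extension} to the selected cells to get \(P\). Let \(D_f\) be the set of \(x\) at which the conclusion holds for \(f\). Every countable intersection of sets \(D_f\) meets every Borel set of positive measure, at one of the points \(x_\xi\). Therefore the \(\sigma\)-ideal \(\mathcal J\) generated by the null sets and the complements of the \(D_f\) contains no Borel set of positive measure. The formula \(\nu(A\mathbin{\triangle}J)=\mu(A)\), for Borel \(A\) and \(J\in\mathcal J\), then defines a countably additive extension of \(\mu\) with \(\nu(D_f)=1\) for every \(f\).
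\end{proof}

One consequence does not mention \(\nu\) at all. For Borel \(A\) and \(f\), the value \(P(A|\Omega)\) lies between the infimum and the supremum of \(P(A|f=y)\) over the range of \(f\). In other words, a single RPF is conglomerable on Borel events in the partition given by every Borel random variable.

\section{Future Work}

\subsection{An Exact Criterion in the Borel Case}

Suppose that we keep the measure \(\mu\), and ask for the law of total probability only for Borel random variables. Condition (iii) is sufficient, and theorem \ref{thm:sphere} shows that \(\cov(\Null)\le\non(\Null)\) is necessary. We do not know the exact strength of this statement. The Cohen and Sacks models are the first cases to decide.

\subsection{Larger Algebras of Events}

The extension in theorem \ref{thm:zfc} introduces new events and new random variables, which the theorem does not cover. Can one choose a \(\sigma\)-algebra containing the Borel sets, and an extension of \(\mu\) to it, so that in ZFC the law holds for all of its own events and random variables?

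\section{Conclusion}

The Borel--Kolmogorov paradox is often read as a proof that conditional probability must mention the experiment as well as the event. Under the continuum hypothesis, however, one relative probability function agrees almost everywhere with Kolmogorov's answer for every random variable. In other models of set theory, even the great circles cannot be reconciled. For Lebesgue measure and all of its random variables, the dividing line is the equality \(\add(\Null)=\cof(\Null)=\cov(\NA)\).

\begin{thebibliography}{99}

\bibitem{bj} T. Bartoszy\'nski and H. Judah. \textit{Set Theory: On the Structure of the Real Line}. A K Peters, 1995.

\bibitem{berti} P. Berti and P. Rigo. On coherent conditional probabilities and disintegrations. \textit{Ann. Math. Artif. Intell.} 35 (2002), 71--82.

\bibitem{bungert} L. Bungert and P. Wacker. The lion in the attic -- A resolution of the Borel--Kolmogorov paradox. arXiv:2009.04778.

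\bibitem{cmr} M. A. Cardona, D. A. Mej\'ia and I. E. Rivera-Madrid. Uniformity numbers of the null-additive and meager-additive ideals. arXiv:2401.15364.

\bibitem{csaszar} \'A. Cs\'asz\'ar. Sur la structure des espaces de probabilit\'e conditionnelle. \textit{Acta Math. Acad. Sci. Hungar.} 6 (1955).

\bibitem{dubins} L. E. Dubins. Finitely additive conditional probabilities, conglomerability and disintegrations. \textit{Ann. Probab.} 3 (1975), 89--99.

\bibitem{easwaran} K. Easwaran. Conditional probabilities. In \textit{The Open Handbook of Formal Epistemology}, PhilPapers Foundation, 2019.

\bibitem{freiling} C. Freiling. Axioms of symmetry: throwing darts at the real number line. \textit{J. Symbolic Logic} 51 (1986).

\bibitem{hajek} A. H\'ajek. What conditional probability could not be. \textit{Synthese} 137 (2003).

\bibitem{kss} J. B. Kadane, M. J. Schervish and T. Seidenfeld. Statistical implications of finitely additive probability. In \textit{Bayesian Inference and Decision Techniques}, North-Holland, 1986.

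\bibitem{kechris} A. S. Kechris. \textit{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{kolmogorov} A. N. Kolmogorov. \textit{Grundbegriffe der Wahrscheinlichkeitsrechnung}. Springer, 1933.

\bibitem{mycielski} J. Mycielski. Algebraic independence and measure. \textit{Fund. Math.} 61 (1967).

\bibitem{renyi} A. R\'enyi. On a new axiomatic theory of probability. \textit{Acta Math. Acad. Sci. Hungar.} 6 (1955).

\bibitem{ssk} M. J. Schervish, T. Seidenfeld and J. B. Kadane. Non-conglomerability for countably additive measures that are not \(\kappa\)-additive. \textit{Rev. Symb. Log.} 10 (2017).

\bibitem{shelah} S. Shelah. Every null-additive set is meager-additive. \textit{Israel J. Math.} 89 (1995).

\bibitem{sklar} M. Sklar. Relative probability on finite outcome spaces: A systematic examination of its axiomatization, properties, and applications. arXiv preprint, December 2022.

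\bibitem{tresor} R. Tr\'esor and M. Lukashchuk. A resolution of the Borel--Kolmogorov paradox via the maximum entropy principle. arXiv:2509.24735.

\end{thebibliography}

\end{document}
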